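# Adapting to the Smallest Strongly Consistent Penalty in Linear Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study nested and leave-one-out selection among a fixed number of nonrandom regressors, the empty model being a candidate. The smallest penalty that gives strong consistency depends on the unknown law of the errors. We construct a penalty from the residuals that adapts to this law. Suppose that the eigenvalues of the matrix $V_n$ of sums of squares and products have exact order $n$. Then the penalty is strongly consistent for all independent centered errors with bounded variances. With probability tending to one, it is also at most $1+\varepsilon$ times any given nondecreasing divergent fixed penalty that is strongly consistent under the actual law.

For a single regressor with $V_n\to\infty$, we determine the least such factor over all selection rules. Put $\rho=\limsup V_n/V_{n-1}$. For independent errors the factor is $1$ if $\rho<\infty$, and infinite otherwise. For martingale differences with bounded conditional variances it is exactly $\rho$.

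*AMS Subject Classification:* 62J05, 62F12, 60F15.

*Key Words and Phrases:* Adaptation, Data-oriented penalty, Leverage, Lower bound, Model selection, Strong consistency.

## 1 Introduction

Suppose that observations arrive one at a time from the linear model

$$y_i=x_i'\beta+e_i,\qquad i=1,2,\ldots,\tag{1.1}$$

where the $x_i\in\mathbb R^p$ are nonrandom and $p$ is fixed. Put $V_n=\sum_{i\le n}x_ix_i'$. A penalized least squares criterion charges an amount $C_n$ for each variable it keeps. It is *strongly consistent* under a given error law if, for every $\beta$, it almost surely selects the smallest true model for all large $n$. Subject to this requirement, a smaller penalty is better, since it detects smaller coefficients.

Hannan and Quinn (1979) found the critical penalty, $2\log\log n$ in units of the error variance, for autoregressions. Rao and Wu (1989) and Suzuki (2010) treated regression. Bai, Rao and Wu (1999), hereafter BRW, allowed independent errors that are not identically distributed. They proved strong consistency when $C_n/\log\log n\to\infty$ and $C_n/n\to0$. Their assumptions are eigenvalues of order $n$, a Lyapunov condition on the design, bounded third moments, and variances bounded below.

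BRW posed the optimal choice of $C_n$ as an unsolved problem. Following Rao and Wu (1989) and Chen et al. (1993), they computed a penalty from the data, and reported from simulations that it adapts to the best fixed choice. Their penalty has exact order $\sqrt n$, however. The data-driven minimal penalties of Birgé and Massart (2007) and Arlot and Massart (2009) are designed for prediction risk, and do not address almost sure selection.

We ask whether one rule can be strongly consistent under every error law in a large class, while doing as well under each law as the best fixed penalty for that law. For independent centered errors with bounded variances the answer is yes, under a growth condition on $V_n$ that is weaker than BRW's eigenvalue condition. No law of the iterated logarithm is assumed, and no rate is built into the rule. Under BRW's assumptions the new penalty is $O_P(\log\log n)$. For $p=1$ and $V_n\to\infty$, we also prove matching lower bounds for all rules. They show that the growth condition is necessary, and give the exact cost of replacing independence by the martingale property. We know of no earlier result on adaptation in this sense.

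Several ingredients have precedents. Our main statistic is a maximum of standardized sums, as in Darling and Erdős (1956) and in change-point analysis (Csörgő and Horváth, 1997). The auxiliary one is a cumulative score statistic (Hjort and Koning, 2002). Shao (2010) uses recursive estimates to normalize limits in distribution, and de la Peña, Klass and Lai (2004) obtain almost sure bounds by normalizing with sums of squares. Our control of overshoots is in the spirit of Hoffmann-Jørgensen (1974). The lower bound $1$ is of the type due to Farrell (1964), and the construction by stages in Section 5 recalls the locking argument of Blum and Blum (1975).

Section 2 sets out the criteria and the adaptation problem. Section 3 constructs the penalty and treats independent errors, and Section 4 treats martingale differences. Section 5 contains the lower bounds and an example, and Section 6 some comments. Two auxiliary lemmas are proved in the Appendix.

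## 2 Penalized Selection Criteria

Let $X_n$ have rows $x_1',\ldots,x_n'$, and put $U_n=\sum_{i\le n}x_ie_i$. Let $n_0$ be the first $n$ for which $V_n$ is nonsingular. Sample sizes are always at least $n_0$. Write $\lambda_n$ for the smallest eigenvalue of $V_n$, and compare matrices in the positive semidefinite order.

ASSUMPTION 1. There are a constant $Q\ge2$ and integers $n_0<n_1<\cdots$ such that

$$4V_{n_k}\le V_{n_{k+1}}\le Q^2V_{n_k},\qquad k\ge0.\tag{2.1}$$

ASSUMPTION 2 (needed only for leave-one-out selection). The smallest eigenvalue of $V_n$, rescaled to have unit diagonal, is bounded away from zero.

ASSUMPTION 3. The errors are independent, $Ee_i=0$, and $Ee_i^2\le\sigma^2$ for some unknown constant $\sigma^2$.

ASSUMPTION 4. The errors satisfy $E(e_i\mid e_1,\ldots,e_{i-1})=0$ and $E(e_i^2\mid e_1,\ldots,e_{i-1})\le\sigma^2$ for some unknown constant $\sigma^2$.

Assumption 3 implies Assumption 4. Assumptions 1 and 2 hold if the eigenvalues of $V_n/n$ eventually lie in an interval $[a_1,a_2]\subset(0,\infty)$: let $n_k$ grow geometrically, with ratio at least $4a_2/a_1$, from a large $n_1$. For $p=1$, they say exactly that $V_n\to\infty$ and $\limsup V_n/V_{n-1}<\infty$.

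Define

$$\|b\|_n=(b'V_nb)^{1/2},\qquad |u|_n=(u'V_n^{-1}u)^{1/2}.$$

The first norm increases with $n$, the second decreases, and $|V_nb|_n=\|b\|_n$. Under Assumption 1,

$$\|b\|_m\le2^{-L}\|b\|_n,\qquad |u|_n\le2^{-L}|u|_m\qquad\text{if } m\le n_k,\ n\ge n_{k+L}.\tag{2.2}$$

We write $l(n)$ for the least $l$ with $n\le n_l$.

Let $S_k$ be the residual sum of squares on the first $k$ columns, and $S_{-j}$ that on all columns but the $j$th. For $C\ge0$ we consider two criteria.

(1) *Nested selection.* Take $\hat M_n(C)=\{1,\ldots,\hat k\}$, where $\hat k$ is the least minimizer of $S_k+kC$ over $0\le k\le p$. The target is $M_\beta=\{1,\ldots,k_0\}$, where $k_0$ is the last index with $\beta_{k_0}\ne0$, and $M_0=\emptyset$.

(2) *Leave-one-out selection.* Take $\hat M_n(C)=\{j:S_{-j}-S_p>C\}$. The target is $M_\beta=\{j:\beta_j\neq0\}$.

Fix one of the two. Let $X_nc_{jn}$ be the unit vector along the residual of column $j$ on the preceding columns in case (1), or on all other columns in case (2). For a response vector $z$, the difference $S_{j-1}-S_j$, respectively $S_{-j}-S_p$, equals $(c_{jn}'X_n'z)^2$. Put

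$$T_n(u)=\max_j|c_{jn}'u|,\qquad R_n=T_n(U_n)^2,\qquad R_n^*=\max_{n_0\le m\le n}R_m.$$

By Lemma A.1 there is a constant $\kappa\ge 1$, equal to $1$ when $p=1$, such that

$$T_n(u)\le|u|_n\le\kappa T_n(u).\tag{2.3}$$

Call $C_n\ge0$ a *residual penalty* if it depends on the data only through the least squares residuals of the full model. It is then a function of the errors alone. Fixed penalties are a special case.

THEOREM 2.1. *Let $C_n$ be a residual penalty.*

*(a) If $C_n$ is strongly consistent, then almost surely $R_n\le C_n$ for all large $n$. If $C_n$ is also nondecreasing and tends to infinity, then almost surely $R_n^*\le C_n$ for all large $n$.*

*(b) If almost surely $R_n\le C_n$ for all large $n$ and $C_n=o(\lambda_n)$, then $C_n$ is strongly consistent.*

The proof rests on three deterministic facts.

LEMMA 2.1. *(i) $\hat M_n(C)$ decreases as $C$ increases. (ii) If $C\ge R_n$, then $\hat M_n(C)\subseteq M_\beta$. (iii) If $\lambda_n\beta_j^2>2R_n+2pC$ for every nonzero $\beta_j$, then $\hat M_n(C)\supseteq M_\beta$.*

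PROOF. Part (i) is immediate. The $j$th difference is $(c_{jn}'V_n\beta+c_{jn}'U_n)^2$. For $j\notin M_\beta$ the first term vanishes, so the difference is at most $R_n$. This gives (ii).

For $j=k_0$ in case (1), or $j\in M_\beta$ in case (2), we have $|c_{jn}'V_n\beta|\ge\lambda_n^{1/2}|\beta_j|$. The difference is then at least $\lambda_n\beta_j^2/2-R_n>pC$. This gives (iii).

PROOF OF THEOREM 2.1. In case (1), correct selection at a $\beta$ with $k_0=j-1$ requires $(c_{jn}'U_n)^2\le C_n$. In case (2), correct selection at $\beta=0$ requires this for every $j$. Since $C_n$ does not depend on $\beta$, the first claim of (a) follows. For the second, note that $C_n$ eventually exceeds the finitely many exceptional $R_m$. Part (b) follows from Lemma 2.1(ii) and (iii).

Thus the unobservable record $R_n^*$ is a floor for all strongly consistent nondecreasing divergent residual penalties. To compare arbitrary rules, we use the probability of correct selection, uniformly in $\beta$.

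DEFINITION. A rule $\tilde M_n=\tilde M_n(y_1,\ldots,y_n)$ is *$\gamma$-adaptive* for a class $\mathcal E$ of error laws if the following hold under every law in $\mathcal E$.

1. The rule is strongly consistent.
2. For every fixed nondecreasing penalty $C_n\to\infty$ that is strongly consistent under that law,

$$\liminf_{n\to\infty}\ \inf_\beta\Big\{P_\beta(\tilde M_n=M_\beta)-P_\beta(\hat M_n(\gamma C_n)=M_\beta)\Big\}\ge0.\tag{2.4}$$

The *price of adaptation* $\Gamma(\mathcal E)$ is the infimum of the $\gamma>0$ for which such a rule exists, with $\inf\emptyset=\infty$. We write $\mathcal I$ for the class of all laws satisfying Assumption 3, and $\mathcal D$ for the class satisfying Assumption 4.

## 3 The Data-Oriented Penalty

BRW add the residuals to an artificial signal of order $h$, and compute the least penalty $\Delta_{2h}$ that avoids overfitting these artificial data. With least squares residuals this quantity is zero, since the residuals are orthogonal to the columns of $X_n$. They are not orthogonal to the columns on an initial segment of the sample. We therefore repeat the computation on every initial segment and keep the largest value.

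1. Compute the least squares estimate $\hat\beta_n$ in the full model, and the sums
$$\xi_{mn}=\sum_{i\le m}x_i(y_i-x_i'\hat\beta_n),\qquad n_0\le m\le n.$$

2. Compute
$$H_n=\max_{m}T_m(\xi_{mn})^2,\qquad J_n=\max_m|\xi_{mn}|_n^2.$$

3. Take $s_n=1$, or any positive function of the residuals that is almost surely bounded away from $0$ and $\infty$ for large $n$. Set
$$\hat C_n=H_n+\frac{s_n^2+H_n}{\log(e+H_n/s_n^2)}+\frac{J_n^2}{s_n^2}.\tag{3.1}$$

REMARK. The construction does not involve $\sigma^2$, $Q$ or $n_1,n_2,\ldots$. Under BRW's assumptions, their Lemma 2.1 permits the choice $s_n^2=S_p/(n-p)$, which makes the rule scale invariant. We take $s_n=1$ when speaking of the classes $\mathcal I$ and $\mathcal D$.

THEOREM 3.1. *Under Assumptions 1–3, the penalty $\hat C_n$ is strongly consistent.*

THEOREM 3.2. *Under Assumptions 1–3, for every $\gamma>1$,*

$$(\hat C_n-\gamma R_n^*)^+=O_P(1).\tag{3.2}$$

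*If $C_n\to\infty$ is a nondecreasing residual penalty that is strongly consistent under the actual error law, then with probability tending to one*

$$\hat C_n\le\gamma C_n\quad\text{and}\quad\hat M_n(\gamma C_n)\subseteq\hat M_n(\hat C_n)\subseteq M_\beta\ \text{ for all }\beta\text{ simultaneously}.\tag{3.3}$$

*In particular, $\hat M_n(\hat C_n)$ is $\gamma$-adaptive for $\mathcal I$ for every $\gamma>1$.*

Two lemmas are needed. Put $\delta_n=\hat\beta_n-\beta=V_n^{-1}U_n$, so that

$$\xi_{mn}=U_m-V_m\delta_n,\qquad R_n^{1/2}\le\|\delta_n\|_n=|U_n|_n\le\kappa R_n^{1/2}.\tag{3.4}$$

LEMMA 3.1. *Under Assumptions 1, 2 and 4:*

(L1) *$H_n^{1/2}=(R_n^*)^{1/2}+O_P(1)$ and $J_n=O_P(1)$.*

(L2) *$\hat C_n=o(\lambda_n)$ almost surely.*

(L3) *Almost surely, if $R_n>\hat C_n$ for infinitely many $n$, then $R_n\to\infty$ along these $n$.*

PROOF. By (2.3) and (3.4),

$$|T_m(\xi_{mn})-T_m(U_m)|\le\|\delta_n\|_m\le|U_n|_n,\qquad |\xi_{mn}|_n\le|U_m|_n+|U_n|_n.$$

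So (L1) follows from Lemma A.2(a). By Lemma A.2(d), the same inequalities give $H_n+J_n=O(l(n)^2)$ almost surely. Since $\lambda_n\ge4^{l(n)-1}\lambda_{n_0}$, we obtain (L2), and also $\delta_n\to0$ almost surely.

It follows that $\xi_{mn}\to U_m$ for each fixed $m$, whence $\liminf H_n\ge\sup_mR_m$. Also $\hat C_n\ge H_n+s_n^2$, because $\log(e+u)\le1+u$. If $\sup R_m<\infty$, then $\hat C_n>R_n$ eventually. Otherwise $\hat C_n\to\infty$. This proves (L3).

The next lemma is the main step. A new record escapes notice in the residuals only if the errors imitate a regression on every part of the sample. A slightly imperfect imitation is much more likely, and it too would set a record. But each level is reached for the first time only once.

LEMMA 3.2. *Under Assumptions 1–3, there is almost surely a finite $t_0$ such that no $n$ satisfies, with $t=R_n^{1/2}$,*

$$t\ge t_0,\qquad H_n^{1/2}\le t-\frac{t}{\log^2t},\qquad J_n^{1/2}\le t^{2/3}.\tag{3.5}$$

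PROOF. Call the numbers $\exp(i^{1/4})$, $i=1,2,\ldots$, *levels*. The gap above a level $a$ is $O(a/\log^3a)$, and $a^{-4/3}\log a$ is summable over the levels. For a level $a$, put

$$L=\Big\lfloor\frac{\log a}{8\log Q}\Big\rfloor.\tag{3.6}$$

Then $Q^{2L}\le a^{1/4}$, and $2^{-L}$ decreases like a power of $a$.

*Step 1. An exceptional event.* Let $\tau$ be the first $m$ with $T_m(U_m)\ge a$. For $k\ge1$ put $B_k=U_{n_k}-U_{n_{k-1}}$ and

$$G_k=\{|B_k|_{n_k}\ge a^{2/3}\}.$$

Let $E_k$ be the event that $\tau>n_{k-1}$ and

$$T_n(U_n-B_k)\ge a+a^{2/3}\quad\text{for some }n\in(n_{k+L},n_{k+L+1}].$$

The event $G_k$ depends only on the errors with indices in $(n_{k-1},n_k]$, and $E_k$ only on the others. Hence they are independent. Since $E|B_k|_{n_k}^2\le p\sigma^2$, we have $P(G_k)\le p\sigma^2a^{-4/3}$, which is at most $1/2$ for large $a$.

On $E_k\setminus G_k$, the index $n$ in the definition of $E_k$ satisfies

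$$T_n(U_n)\ge T_n(U_n-B_k)-|B_k|_{n_k}>a.$$

So $n_{k-1}<\tau\le n_{k+L+1}$ on this event. A given value of $\tau$ lies in at most $L+2$ such intervals. Therefore, for large $a$,

$$\sum_kP(E_k\cap G_k)\le2p\sigma^2a^{-4/3}\sum_kP(E_k\setminus G_k)\le2p\sigma^2a^{-4/3}(L+2).$$

Lemma A.2(b) also gives $P(\tau\le n_{L+1})=O(a^{-2}\log a)$. By the Borel–Cantelli lemma, the event

$$\Omega(a)=\{\tau\le n_{L+1}\}\cup\bigcup_{k\ge1}(E_k\cap G_k)$$

almost surely occurs for only finitely many levels.

*Step 2. Condition (3.5) forces this event.* Suppose that the last two inequalities in (3.5) hold for some $n$, with $t$ large. Put $g=t/\log^2t$, and let $a$ be the largest level not exceeding $t-g/2$. Then $a=t-g/2-o(g)$. Here and below, the estimates are as $t\to\infty$ and are uniform in $n$. It suffices to show that $\Omega(a)$ occurs.

This is clear if $n\le n_{L+1}$, since $\tau\le n$. Otherwise $n_{k+L}<n\le n_{k+L+1}$ for some $k\ge1$. For $m\le n_{k-1}$, (2.2) and (3.4) give

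$$T_m(U_m)\le H_n^{1/2}+\|\delta_n\|_m\le t-g+2^{-L}\kappa t<a.$$

Thus $\tau>n_{k-1}$.

Next put $W=V_{n_k}-V_{n_{k-1}}$. By (2.1) and (3.4),

$$\tfrac34Q^{-2L-2}V_n\le W\le4^{-L}V_n,\qquad B_k=W\delta_n+\xi_{n_k,n}-\xi_{n_{k-1},n}.$$

Apply the resulting eigenvalue bounds for $V_n^{-1/2}WV_n^{-1/2}$ to the vector $V_n^{1/2}\delta_n$, whose length lies in $[t,\kappa t]$. This yields

$$\tfrac34Q^{-2}t^{3/4}-2t^{2/3}\le|B_k|_n\le4^{-L}\kappa t+2t^{2/3}=o(g).$$

The lower bound and $|B_k|_{n_k}\ge|B_k|_n$ show that $G_k$ occurs. The upper bound gives $T_n(U_n-B_k)\ge t-o(g)\ge a+a^{2/3}$, so $E_k$ occurs too. The lemma follows.

PROOF OF THEOREM 3.1. By Theorem 2.1(b) and (L2), it is enough to show that almost surely $R_n\le\hat C_n$ for all large $n$. Suppose that $R_n>\hat C_n$ for infinitely many $n$. By (L3), $t=R_n^{1/2}\to\infty$ along them.

For large such $n$, (3.1) gives $J_n\le s_nt\le t^{4/3}$ and $H_n\le t^2$. Moreover, either $H_n\le t^2/4$, or

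$$H_n\le t^2-\frac{t^2}{4\log(e+t^2/s_n^2)}\le t^2\Big(1-\frac1{9\log t}\Big).$$

In both cases (3.5) holds when $t$ is large. By Lemma 3.2, this has probability zero.

PROOF OF THEOREM 3.2. For each $\varepsilon>0$, the middle term of (3.1) is at most $\varepsilon H_n+K_\varepsilon s_n^2$, where $K_\varepsilon$ is a constant. So (3.2) follows from (L1).

Apply (3.2) with a factor strictly between $1$ and $\gamma$. Theorem 2.1(a) and $C_n\to\infty$ then give $P(\hat C_n\le\gamma C_n)\to1$. Hence the event $\{R_n\le\hat C_n\le\gamma C_n\}$ has probability tending to one. It depends only on the errors, and on it Lemma 2.1(i) and (ii) give (3.3). Finally, (3.3) implies (2.4).

## 4 Extension to Martingale Difference Errors

Lemma 3.2 used independence to set aside a block in the middle of the sample. Without independence, the leverage of the newest observation matters. Define

$$h_n=x_n'V_n^{-1}x_n,\qquad h=\limsup h_n.$$

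Assumption 1 gives $V_{n-1}\ge Q^{-2}V_n$ for $n>n_0$, so $h\le1-Q^{-2}$. Put

$$\gamma_0=1\ \text{ if }h=0,\qquad \gamma_0=\frac{\kappa^2}{1-h}\ \text{ if }h>0.$$

THEOREM 4.1. *Under Assumptions 1, 2 and 4, the penalty $\gamma\hat C_n$ is strongly consistent for every $\gamma>\gamma_0$. The resulting rule is $\gamma'$-adaptive for $\mathcal D$ for every $\gamma'>\gamma$.*

PROOF. The second claim follows from the first as in Theorem 3.2, since Lemma 3.1 holds under Assumption 4. For the first, we must again show that $R_n\le\gamma\hat C_n$ eventually.

Use the levels of Lemma 3.2 and the integer $L$ of (3.6). For a level $a$, now define

$$\tau=\min\Big\{m\ge n_0:\ \sup_{n\ge m}T_n(U_m)\ge a\Big\}.$$

This is a stopping time, because the design is nonrandom. The supremum is at most $|U_m|_m$, so $\tau\to\infty$ as $a\to\infty$. By Lemma A.2(c) and the Borel–Cantelli lemma, almost surely every large level with $\tau<\infty$ satisfies

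$$|U_m-U_\tau|_m\le a^{2/3}\qquad\text{for }\tau\le m\le n_{l(\tau)+2L}.\tag{4.1}$$

Suppose that $R_n>\gamma\hat C_n$ for infinitely many $n$. Along them $t=R_n^{1/2}\to\infty$ by (L3), and eventually

$$H_n^{1/2}\le\gamma^{-1/2}t,\qquad J_n^{1/2}\le t^{2/3}.$$

Fix $\alpha$ with $\gamma^{-1/2}<\alpha<\gamma_0^{-1/2}$, and let $a$ be the largest level not exceeding $\alpha t$. Then $a\sim\alpha t$ and $\tau\le n$. Write $\delta=\delta_n$.

*Case 1.* $n>n_{l(\tau)+2L}$.

There is an $m\in[\tau,n_{l(\tau)+L}]$ with $T_m(U_\tau)\ge a$. Indeed, if $|U_\tau|_\tau\ge\kappa a$, take $m=\tau$. Otherwise (2.2) gives $T_m(U_\tau)\le2^{-L}\kappa a\le a/2$ for all $m>n_{l(\tau)+L}$, so the supremum defining $\tau$ is attained earlier. By (4.1), (3.4) and (2.2),

$$H_n^{1/2}\ge T_m(U_m)-\|\delta\|_m\ge a-a^{2/3}-2^{-L}\kappa t=(\alpha+o(1))t.$$

This contradicts $\alpha>\gamma^{-1/2}$.

*Case 2.* $n\le n_{l(\tau)+2L}$.

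Since $(V_n-V_\tau)\delta=U_n-U_\tau+\xi_{\tau n}$, we have

$$|(V_n-V_\tau)\delta|_n\le2t^{2/3},\qquad|U_{\tau-1}-V_{\tau-1}\delta|_n\le t^{2/3}.\tag{4.2}$$

The definition of $\tau$ gives $T_n(U_{\tau-1})<a$ and $T_{\tau-1}(U_{\tau-1})<a$.

First let $h=0$. We have $|x_\tau x_\tau'\delta|_n\le h_\tau\|\delta\|_\tau\le h_\tau\kappa t$. As $U_n=V_n\delta$, (4.2) gives

$$t=T_n(U_n)\le T_n(U_{\tau-1})+h_\tau\kappa t+3t^{2/3}\le(\alpha+o(1))t.$$

This contradicts $\alpha<1$.

Now let $h>0$. Take inner products with $\delta$ in (4.2), and recall that $\|\delta\|_n\ge t$. We obtain

$$\|\delta\|_\tau^2=(1+o(1))\|\delta\|_n^2,\qquad\delta'U_{\tau-1}=\|\delta\|_{\tau-1}^2+o(\|\delta\|_n^2).$$

Also $\|\delta\|_{\tau-1}^2\ge(1-h_\tau)\|\delta\|_\tau^2$, since $(x_\tau'\delta)^2\le h_\tau\|\delta\|_\tau^2$. The Cauchy–Schwarz inequality now yields

$$(1-h)^{1/2}t\le(1+o(1))\|\delta\|_{\tau-1}\le(1+o(1))|U_{\tau-1}|_{\tau-1}\le(1+o(1))\kappa\alpha t.$$

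This contradicts $\alpha<\gamma_0^{-1/2}$, and the proof is complete.

## 5 Lower Bounds and an Example

For one regressor the two criteria coincide, and the preceding results cannot be improved by any rule.

THEOREM 5.1. *Let $p=1$ and $V_n\to\infty$, and put $\rho=\limsup V_n/V_{n-1}\in[1,\infty]$. Then*

$$\Gamma(\mathcal I)=\begin{cases}1,&\rho<\infty,\\ \infty,&\rho=\infty,\end{cases}\qquad\qquad\Gamma(\mathcal D)=\rho.$$

The lower bounds are all witnessed by normal error laws of the following form. Fix $\varepsilon\in(0,1/2]$ and put $q=1+\varepsilon$. Take integers $0=N_0<N_1<\cdots$ with $N_1>n_0$, and write $v_k=V_{N_k}$. Let $Z_i$ be independent $N(0,\sigma_i^2)$ variables, where

$$\sigma_i^2=(V_i/v_k)^\varepsilon\qquad\text{for }N_{k-1}<i\le N_k,$$

except that $\sigma_i=1$ if $V_i=0$. Denote their joint law by $P$. Comparison with an integral gives

$$\sum_{N_{k-1}<i\le m}\frac{x_i^2}{\sigma_i^2}\le\frac{v_k^\varepsilon V_m^{1-\varepsilon}}{1-\varepsilon},\qquad N_{k-1}<m\le N_k.\tag{5.1}$$

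We choose the $N_k$ successively, each so large that

$$\sum_{i\le N_{k-1}}x_i^2/\sigma_i^2\le v_k/k.\tag{5.2}$$

In particular, $v_{k-1}\le v_k/k$.

LEMMA 5.1. *Under $P$, the fixed penalty $C_n=2q^2\log(k+1)$, $N_{k-1}<n\le N_k$, is strongly consistent.*

PROOF. Fix $k\ge2$. For $j\ge0$, consider those $n\in(N_{k-1},N_k]$ with $v_kq^{-j-1}<V_n\le v_kq^{-j}$. There are none unless $v_{k-1}q^j\le v_k$. For such $n$,

$$\operatorname{Var}U_n\le v_kq^{-j}\theta_j,\qquad\theta_j=\min\{1,\ v_{k-1}q^j/v_k+q^{-\varepsilon j}\}.$$

By the maximal inequality for normal sums, the probability that one of them has $R_n=U_n^2/V_n>C_n$ is at most

$$2\exp\{-q\log(k+1)/\theta_j\}\le2\theta_j(k+1)^{-q}.$$

Here we used $e^{-z/\theta}\le\theta e^{-z}$ for $z\ge1$ and $0<\theta\le1$. The sum of the relevant $\theta_j$ is bounded by two geometric series, uniformly in $k$. Hence almost surely $R_n\le C_n$ eventually. Since $C_n=o(V_n)$, Theorem 2.1(b) applies.

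PROOF OF THEOREM 5.1. If $\rho<\infty$, then Assumptions 1 and 2 hold, $\kappa=1$ and $1/(1-h)=\rho$. The upper bounds thus follow from Theorems 3.2 and 4.1.

For the lower bounds, suppose that $\tilde M_n$ is $\gamma$-adaptive in one of the three cases below. In each case we specify two disjoint sets of indices $I_k$ and $F_k$.

(a) The class is $\mathcal I$ and $\gamma<1$. Put $\rho'=1$, $I_k=(N_{k-1},N_k]$ and $F_k=\emptyset$.

(b) The class is $\mathcal D$ and $\gamma<\rho$. Fix $\rho'\in(\gamma,\rho)$, and choose the $N_k$ with $v_k/V_{N_k-1}\ge\rho'$. Put $I_k=(N_{k-1},N_k)$ and $F_k=\{N_k\}$.

(c) The class is $\mathcal I$ and $\rho=\infty$. Choose the $N_k$ with $v_k/V_{N_k-1}\ge k^2$. Put $I_k=\emptyset$ and $F_k=\{N_k\}$.

In case (c) take $\varepsilon=\eta=1/2$. In cases (a) and (b) take $\varepsilon,\eta>0$ so small that

$$\gamma q^3(\rho')^{\varepsilon-1}/(1-\varepsilon)\le1-2\eta.\tag{5.3}$$

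We shall construct a law in the class under which the rule is not strongly consistent at $\beta=0$.

*Step 1. Alternatives that the rule must detect.* For $k\ge2$ put

$$\beta_k=(2\gamma q^3\log k/v_k)^{1/2},$$

and let $A_k$ be the set of data sequences for which $\tilde M_{N_k}=\{1\}$. Suppose that $y_i=x_i\beta_k+Z_i$. Since $\beta_kv_k^{1/2}-(\gamma C_{N_k})^{1/2}\to\infty$, the penalty $\gamma C_{N_k}$ selects $\{1\}$ with probability tending to one. By Lemma 5.1 and (2.4), the probability of $A_k$ also tends to one.

Let $P_k$ be the law obtained from $P$ by adding $x_i\beta_k$ only for $i\in I_k\cup F_k$. By (5.1) and (5.2), the omitted shifts among the first $N_k$ coordinates satisfy

$$\sum(x_i\beta_k)^2/\sigma_i^2\le3\beta_k^2v_k/k\to0.$$

Their effect in total variation therefore vanishes, and $P_k(A_k)\to1$.

Let $\Lambda_k$ be the likelihood ratio of $P_k$ to $P$ on the coordinates in $I_k$, with $\Lambda_k=1$ if $I_k$ is empty. Under $P_k$, the variable $\log\Lambda_k$ is $N(d_k/2,d_k)$. In cases (a) and (b), (5.1) and (5.3) give $d_k\le2(1-2\eta)\log k$. In case (c), $d_k=0$. So the set $D_k=\{\Lambda_k\le k^{1-\eta}\}$ satisfies

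$$P_k(A_k\cap D_k)\to1.\tag{5.4}$$

*Step 2. A family of error laws.* Define

$$\phi_k=k^{-1}\Lambda_k1_{D_k}.$$

This is a function of the coordinates in $I_k$, with $\phi_k\le k^{-\eta}$ and $\int\phi_k\,dP\le1/k$. Given $Z$, let the variables $\zeta_k$ be independent, equal to $1$ and to $-1$ with probability $\phi_k(Z)/2$ each, and zero otherwise.

For a set $\mathcal K\subseteq\{2,3,\ldots\}$, define errors $e^{\mathcal K}$ by adding $\zeta_kx_i\beta_k$ to $Z_i$ for $i\in F_k$, $k\in\mathcal K$. Their law belongs to the required class:

- In case (a), nothing is added.
- In case (c), $\phi_k=1/k$ is constant, so the errors are independent.
- In case (b), $\phi_k$ is a function of earlier, unmodified errors, so the errors are conditionally symmetric.

In every case the conditional variances are at most $1+\sup_k2\gamma q^3k^{-\eta}\log k$.

*Step 3. One stage.* Let $\mathcal K_0$ be finite. We claim that, for all large $K$, the set $\mathcal K=\mathcal K_0\cup\{K,\ldots,2K\}$ satisfies

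$$\Pr\big(e^{\mathcal K}\in A_K\cup\cdots\cup A_{2K}\big)\ge1/8.\tag{5.5}$$

The law of $e^{\mathcal K_0}$ has a density $f$ with respect to $P$, which depends on finitely many coordinates. For large $k$, the laws $P_k$ and $P$ agree on these coordinates. Put $dP_k'=f\,dP_k$. For every $b>0$,

$$P_k'\big((A_k\cap D_k)^c\big)\le b\,P_k\big((A_k\cap D_k)^c\big)+\int_{\{f>b\}}f\,dP.$$

Hence (5.4) holds for $P_k'$ as well.

The events

$$O_k=\{\zeta_K=\cdots=\zeta_{k-1}=0,\ \zeta_k=1\},\qquad K\le k\le2K,$$

are disjoint. On $O_k$, the first $N_k$ errors are those of $e^{\mathcal K_0}$, shifted by $x_i\beta_k$ on $F_k$. The factor $\Lambda_k$ in the conditional probability of $\zeta_k=1$ supplies the shift on $I_k$. Thus

$$\Pr(O_k,\ e^{\mathcal K}\in A_k)=\frac1{2k}\int_{A_k\cap D_k}\prod_{j=K}^{k-1}(1-\phi_j)\,dP_k'.$$

Under $P_k'$ the factors in the product are independent, lie in $[0,1]$, and have means at least $1-1/j$. The integral is therefore at least

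$$\frac{K-1}{k-1}-P_k'\big((A_k\cap D_k)^c\big)\ge\frac12-o(1),$$

uniformly in $K\le k\le 2K$. Summing over $k$ gives at least $(\log2)/4-o(1)$, which proves (5.5).

*Step 4. Infinitely many stages.* Start from $\mathcal K_0=\emptyset$ and apply Step 3 repeatedly, with $K\to\infty$. Later stages do not change the first $N_{2K}$ errors of an earlier stage. For the union $\mathcal K$ of all the stages, (5.5) therefore holds at every stage. By Fatou's lemma, $e^{\mathcal K}\in A_k$ for infinitely many $k$ with probability at least $1/8$.

At $\beta=0$ the data equal the errors, so the rule is not strongly consistent. This contradiction proves the theorem.

REMARK. The laws just constructed have bounded conditional moments of every order. Their variances need not be bounded below, but this is often avoidable. If the $N_k$ can be chosen with $v_k\ge kv_{k-1}$ and $\log\log v_k\sim\log k$, cases (a) and (b) work with $\sigma_i\equiv1$. Lemma 5.1 then follows from the law of the iterated logarithm.

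For instance, let $x_i^2=i$ when $i$ is a power of two, and $x_i=0$ otherwise. Then $n\le V_n\le2n$ and $\rho=2$. Under standard normal errors, our rule is as powerful as the penalty $(2+\varepsilon)\log\log n$. No rule that is strongly consistent for all of $\mathcal D$ can match the penalty $(4-\varepsilon)\log\log n$ there.

Finally, $\hat C_n$ can be far smaller than every strongly consistent fixed penalty.

EXAMPLE. Let $p=1$ and $x_i\equiv1$. Put $m_1=3$, $m_{j+1}=\lceil\exp\exp m_j\rceil$ and $b_j=j\log m_j$. Let $e_i=Z_i+\zeta_i$, where all terms are independent and $Z_i\sim N(0,1)$. For $m_j<i\le m_j^2$, let $\zeta_i=\pm(ib_j)^{1/2}$ with probability $1/(2ib_j)$ each, and $\zeta_i=0$ otherwise. For all other $i$ let $\zeta_i=0$. The error variances lie in $[1,2]$.

The expected number of jumps in the $j$th range is asymptotic to $1/j$. So almost surely there are infinitely many jumps. At every sufficiently late jump, the inequality $|U_i|+|U_{i-1}|\ge|e_i|$ gives

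$$\max(R_{i-1},R_i)\ge b_j/5\ge(j/10)\log i.$$

By Theorem 2.1(a), every strongly consistent fixed penalty satisfies $\limsup C_n/\log n=\infty$.

Now let $m_j<n\le m_{j+1}$. With probability $1-O(1/j)$, ranges $j-1$ and $j$ contain no jump. The earlier jumps have total size at most $m_{j-2}^4=o((\log\log n)^{1/2})$. The law of the iterated logarithm for the $Z_i$, together with (3.2), gives

$$P\big(\hat C_n\le(2+\varepsilon)\log\log n\big)\to1\qquad\text{for every }\varepsilon>0.$$

By Theorem 3.1, $\hat C_n$ is nevertheless strongly consistent.

## 6 Discussions and Conclusions

Under BRW's assumptions, their Lemma 2.1 gives $R_n=O(\log\log n)$ almost surely. Hence $\hat C_n=O_P(\log\log n)$, in place of their order $\sqrt n$. For $N(0,\sigma^2)$ errors with $V_n/n$ converging to a nonsingular limit, the penalty $(2+\varepsilon)\sigma^2\log\log n$ is strongly consistent. So $\hat C_n$ attains the Hannan–Quinn constant in probability. Under any other law satisfying Assumption 3, the same formula matches whichever nondecreasing divergent fixed penalty is strongly consistent for that law.

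The results have some limits. The comparison of penalties holds in probability, although consistency is almost sure. The lower bounds concern the worst law in a class, so other rules may do better under particular laws. For $p>1$ and $h>0$, Theorem 4.1 gives only an upper bound on the price under martingale difference errors. All statements are asymptotic, and the middle term of (3.1) becomes negligible slowly.

## 7 Appendix. Preliminary Lemmas

LEMMA A.1. *Inequality (2.3) holds with $\kappa=p^{1/2}$ for nested selection. It holds with $\kappa=p\lambda^{-1/2}$ for leave-one-out selection, where $\lambda$ is the infimum of the eigenvalues in Assumption 2.*

PROOF. Since $\|c_{jn}\|_n=1$, the first inequality in (2.3) is the Cauchy–Schwarz inequality. In the nested case the vectors $X_nc_{jn}$ are orthonormal, so $|u|_n^2=\sum_j(c_{jn}'u)^2$. In the leave-one-out case put $b=V_n^{-1}u$. Then

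$$(c_{jn}'u)^2=\frac{b_j^2}{(V_n^{-1})_{jj}}\ge\lambda b_j^2(V_n)_{jj},\qquad|u|_n=\|b\|_n\le\sum_j|b_j|(V_n)_{jj}^{1/2}.$$

These relations give the stated constants.

LEMMA A.2. *Let Assumptions 1 and 4 hold, and put $K_0=4p\sigma^2Q^2$. Then:*

*(a) $E\max_{m\le n}|U_m|_n^2\le4p\sigma^2$.*

*(b) $E\max_{n_0\le m\le n_k}|U_m|_m^2\le K_0(k+1)$.*

*(c) For every stopping time $\tau\ge n_0$,*

$$E\Big[1_{\{\tau<\infty\}}\max_{\tau\le m\le n_{l(\tau)+k}}|U_m-U_\tau|_m^2\Big]\le K_0(k+1).$$

*(d) $\max_{n_0\le m\le n}|U_m|_m^2=O(l(n)^2)$ almost surely.*

PROOF. We have $E|U_n|_n^2\le\sigma^2\operatorname{tr}(V_n^{-1}V_n)=p\sigma^2$. Doob's inequality for the martingale $V_n^{-1/2}U_m$, $m\le n$, gives (a).

If $l(m)=l$, then $|u|_m\le Q|u|_{n_l}$. Hence

$$E\max_{m:\,l(m)=l}|U_m|_m^2\le K_0.$$

Summing over $l$ gives (b). Markov's inequality at height $l^2$ and the Borel–Cantelli lemma give (d). For (c), condition on the errors up to time $\tau$, and apply the same bound to the later errors for each $l=l(\tau),\ldots,l(\tau)+k$.
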